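\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Gaussian phase boundary of parametric VaR and Expected Shortfall is an upper bound for all i.i.d.\ returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a normal distribution to $T$ observations of $N$ assets turns Value-at-Risk, Expected Shortfall and semivariance into estimators of the form $\phi\hat\sigma-\hat\mu$. Varga-Haszonits and Kondor found that, for centred Gaussian returns, minimization under the budget constraint becomes unfeasible when $N/T$ passes $r_c=\phi^2/(1+\phi^2)$. We prove that no market with i.i.d.\ observations does better. If $(N-1)/T=r_c+\epsilon\le1$ with $\epsilon>0$, the probability that the optimal portfolios form a nonempty bounded set is at most $3\exp(-cT\epsilon^2/\log^2(e/\epsilon))$, where $c>0$ is an absolute constant. Nothing is assumed about moments, symmetry, densities or the dependence between assets, and the exponent is optimal up to the logarithm. The boundary $r_c$ is attained by all sign-symmetric returns of full rank. In a centred one-factor model with skewness we compute the boundary exactly and show that it can be arbitrarily close to zero. For VaR and Expected Shortfall at confidence level $\alpha$, the bound holds with $\alpha$ in place of $r_c$ for every fitted model that reproduces the sample mean and does not exceed the sample covariance. For Expected Shortfall this value cannot be lowered. The main tool is a distribution-free lower tail inequality for Hotelling's statistic.

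\medskip\noindent\emph{Keywords}: Portfolio Optimization, Phase Transition, Value-at-Risk, Expected Shortfall, Hotelling's Statistic, Self-Normalized Sums
\end{abstract}

\section{Introduction}

A portfolio optimized on a finite sample is fitted partly to noise. With downside risk measures the optimum may not even exist. The sample can contain a long-short position whose estimated risk is negative, and the optimizer then takes an unlimited amount of it. Kondor, Pafka and Nagy \cite{kpn} observed this for historical Expected Shortfall (ES), and Ciliberti, Kondor and M\'ezard \cite{ckm} computed the ratio of portfolio size $N$ to sample size $T$ at which it becomes typical.

Varga-Haszonits and Kondor \cite{vhk} asked whether parametric estimation removes this instability. They fitted a normal distribution to the sample, so that the estimated risk is $\phi\hat\sigma-\hat\mu$, with $\phi$ fixed by the risk measure and the confidence level. By the replica method they found that the instability survives, with the phase boundary
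\begin{equation}\label{rc}
r_c=\frac{\phi^2}{1+\phi^2}.
\end{equation}
Their data were themselves centred and Gaussian. They closed with the warning that real returns are neither Gaussian nor stationary, so that the stability gained by the fit might be an illusion.

This leaves open what \eqref{rc} says about any other market. The usual route to such a question is a universality theorem, which shows that a class of distributions behaves like the Gaussian. That route needs assumptions on the returns, and we shall see that universality fails even for centred returns with finite moments. Our main result is that \eqref{rc} is instead \emph{extremal}: beyond it, the optimization is unfeasible with overwhelming probability for every distribution of i.i.d.\ observations. The distribution may depend on $N$ and $T$, be discrete, have no moments, and couple the assets in any way. The transition window on the unfeasible side is at most a logarithmic factor wider than the Gaussian one.

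The statement behind this is a general fact about overfitting. Take $T$ i.i.d.\ observations of $n$ zero-cost strategies, with a sample matrix of full rank, and let $T\to\infty$ with $n/T$ fixed below one. Then the best in-sample squared Sharpe ratio is, with high probability, at least $n/(T-n)-o(1)$. This is the value produced by pure Gaussian noise.

Section \ref{s:earlier} reviews what is known. Section \ref{s:min} reduces feasibility to a statement about a projection matrix. Section \ref{s:main} is the core of the paper. The main theorems are stated in \ref{s:state} and proved in \ref{s:alg} and \ref{s:avg}. We treat symmetric returns in \ref{s:sym}, skewed returns in \ref{s:skew}, and estimators other than the Gaussian fit in \ref{s:other}. Section \ref{s:sum} is a summary.

\section{Earlier results on the feasibility transition}\label{s:earlier}

The results closest to ours are the following.
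\begin{itemize}
\item For Gaussian returns the parametric problem is well understood. The condition for an optimum to exist goes back to Alexander and Baptista \cite{ab}, the boundary \eqref{rc} is derived in \cite{vhk}, and finite sample distributions are given in \cite{bsz}. Elliptical returns are analysed, for the Markowitz problem, by El Karoui \cite{ek}.
\item For Maximal Loss, feasibility means that the origin lies inside the convex hull of the observations. For symmetric returns in general position its probability is given by the formula of Wendel and Cover \cite{wendel,cover}, with a transition at $N/T=1/2$; see \cite{pke} for a recent account. Wagner and Welzl \cite{ww} proved that this formula is an upper bound for every absolutely continuous distribution. Their theorem is the model for ours. It does not apply to $\phi\hat\sigma-\hat\mu$, which is not a monotone risk measure and whose boundary lies above $1/2$ at practical confidence levels.
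\item Feasibility of the parametric problem is a lower tail event for Hotelling's statistic. Under sign symmetry this statistic reduces to a quadratic form in random signs \cite{ee,pinelis}. Without symmetry, the exponential inequalities of \cite{bgh} concern the upper tail and involve the kurtosis. Limit theorems such as \cite{pz,lpz,wz} work with independent coordinates or in fixed dimension.
\item In dimension one, Jonsson \cite{jonsson} showed that a self-normalized i.i.d.\ sum has second moment at least one, with equality only under symmetry; the underlying positivity appears in \cite{ggm}. In a related spirit, Mourtada \cite{mourtada} proved that Gaussian covariates are nearly the most favourable ones for the expected prediction error of well-specified least squares.
\end{itemize}
We know of no earlier lower tail bound for Hotelling's statistic that locates the Gaussian value for arbitrary distributions. A bound on the expectation would not suffice, because without assumptions the statistic need not concentrate. A single rare observation can decide whether the sample contains an arbitrage.

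\section{The minimization of parametric ES and VaR on a given sample}\label{s:min}

Let $x_1,\dots,x_T\in\R^N$ be the observed returns, with $N\ge2$. For a portfolio $w$, let $\hat\mu(w)$ and $\hat\sigma(w)^2$ be the mean and variance of the numbers $w\cdot x_t$, both normalized by $1/T$. The Gaussian fit gives the risk estimate
\begin{equation}\label{risk}
\hat{\mathcal R}(w)=\phi\,\hat\sigma(w)-\hat\mu(w),\qquad \phi>0.
\end{equation}
With $\Phi$ the standard normal distribution function, $\phi=\Phi^{-1}(\alpha)$ for VaR at level $\alpha>1/2$, $\phi=\Phi'(\Phi^{-1}(\alpha))/(1-\alpha)$ for ES, and $\phi=1/\sqrt2$ for semivariance \cite{vhk}. Using the unbiased variance only multiplies $\phi^2$ by $T/(T-1)$.

We minimize \eqref{risk} subject to $\sum_iw_i=1$. We call the problem \emph{feasible} if its minimizers form a nonempty bounded set. In particular, a problem with a unique optimum is feasible.

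Put $n=N-1$ and $r=n/T$. Let $z_t=(x_{it}-x_{Nt})_{i<N}\in\R^n$ be the returns in excess of the last asset, and let $Z$ be the $T\times n$ matrix with rows $z_t$. The return series of the zero-cost portfolios (those with $\sum_iv_i=0$) are the vectors $Z\beta$, $\beta\in\R^n$. Let $P$ be the orthogonal projection of $\R^T$ onto the column space of $Z$, let $\one=(1,\dots,1)$, and set
\begin{equation}
\hat h=\frac1T\,\one^\top P\one\in[0,1].
\end{equation}
The largest in-sample Sharpe ratio $\hat\theta$ of a zero-cost portfolio satisfies $\hat\theta^2=\hat h/(1-\hat h)$. Up to a constant factor, $\hat\theta^2$ is Hotelling's statistic.

\begin{lemma}\label{l:feas}
The problem is feasible if and only if $\rank Z=n$ and $\hat h<r_c$. Suppose that it is feasible and that the sample minimum variance portfolio $w_0$ has $\hat\sigma(w_0)>0$. Then the optimum $\hat w$ satisfies
\begin{equation}\label{Gamma}
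\Gamma:=\frac{\hat\sigma(\hat w)^2}{\hat\sigma(w_0)^2}=\frac{(1-\hat h)\,r_c}{r_c-\hat h}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\hat{\mathcal R}$ is convex and positively homogeneous. If $\hat{\mathcal R}(v)\le0$ for a zero-cost $v\ne0$, then $\hat{\mathcal R}(w+sv)\le\hat{\mathcal R}(w)$ for all $s\ge0$, and the problem is not feasible. If $\hat{\mathcal R}(v)>0$ for all such $v$, then $\hat{\mathcal R}(w+v)\ge\hat{\mathcal R}(v)-\hat{\mathcal R}(-w)$ grows linearly in $|v|$, and the problem is feasible.

A zero-cost portfolio with return series $f=0$ has zero risk, so full rank is necessary. If $f\neq0$, the risk is positive exactly when $\one^\top f<\sqrt{r_cT}\,|f|$. The maximum of $\one^\top f/|f|$ over the column space is $|P\one|=\sqrt{\hat hT}$. This proves the first claim.

For zero-cost $v$ we have $\hat\sigma(w_0+v)^2=\hat\sigma(w_0)^2+\hat\sigma(v)^2$, and the largest $\hat\mu(v)$ with $\hat\sigma(v)=s$ is $\hat\theta s$. Minimizing $\phi(\hat\sigma(w_0)^2+s^2)^{1/2}-\hat\theta s$ gives $\Gamma=(1-\hat\theta^2/\phi^2)^{-1}$, which is \eqref{Gamma}.
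\end{proof}

For centred nondegenerate Gaussian returns and $n<T$, the column space is uniformly distributed. Hence $\hat h$ has the $\mathrm{Beta}(n/2,(T-n)/2)$ law. It concentrates at $r$, which gives \eqref{rc}. At fixed $r$, its fluctuations are of order $T^{-1/2}$, and its large deviation rate at a small distance $\epsilon$ from $r$ is of order $\epsilon^2$. The limit of $\Gamma$ for $r<r_c$ is $(1-r)r_c/(r_c-r)$. This is the squared estimation error $r_c/(r_c-r)$ of \cite{vhk} divided by its counterpart $1/(1-r)$ for the variance.

\section{The stability of the optimization for arbitrary returns}\label{s:main}

\subsection{The upper bound on the phase boundary}\label{s:state}

For $0<\epsilon\le1$ write
\begin{equation}
B_T(\epsilon)=3\exp\left(-\frac{c\,T\epsilon^2}{\log^2(e/\epsilon)}\right),
\end{equation}
where $c>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{t:tail}
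Let $z_1,\dots,z_T$ be i.i.d.\ with an arbitrary law on $\R^n$. For $\eta>0$ let $P=Z(Z^\top Z+\eta I)^{-1}Z^\top$, and for $\eta=0$ let $P$ be the projection onto the column space of $Z$. Then, for all $\eta\ge0$ and $0<\epsilon\le1$,
\begin{equation}\label{tail}
\Pr\left(\one^\top P\one\le\tr P-\epsilon T\right)\le B_T(\epsilon).
\end{equation}
\end{theorem}

For $\eta=0$ we have $\tr P=\rank Z$, so Lemma \ref{l:feas} translates \eqref{tail} into the language of portfolios. The case $r>1$ is never feasible and can be left aside.

\begin{theorem}\label{t:main}
Let $x_1,\dots,x_T$ be i.i.d.\ with an arbitrary law on $\R^N$, and let $r=(N-1)/T\le1$.
\begin{enumerate}
\item[(i)] If $r>r_c$, the problem is feasible with probability at most $B_T(r-r_c)$.
\item[(ii)] Let $0<\epsilon\le r$ and $r-\epsilon<r_c$. The probability that the problem is feasible, $\hat\sigma(w_0)>0$ and
\[
\Gamma\le\frac{(1-r+\epsilon)\,r_c}{r_c-r+\epsilon}
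\]
is at most $B_T(\epsilon)$.
\item[(iii)] If the $x_t$ are independent but follow up to $k$ different laws, then (i) and (ii) hold with $B_T$ multiplied by $\binom{T+k-1}{k-1}$.
\end{enumerate}
\end{theorem}

By (i), the probability of feasibility tends to zero, uniformly over all laws, as soon as $r-r_c\gg T^{-1/2}\log T$. The Gaussian case shows that only the logarithm can be improved. By (ii), the in-sample volatility ratio $\sqrt\Gamma$ is asymptotically at least its Gaussian value, which diverges as $(r_c-r)^{-1/2}$. By (iii), the boundary also holds for a non-stationary market with $o(T)$ regimes, because the binomial factor is then $e^{o(T)}$. Some restriction on the time dependence is necessary: if $z_{2t}=-z_{2t-1}$ for all $t$ and $T$ is even, then $\hat h=0$.

\begin{proof}[Proof of Theorem \ref{t:main} from Theorem \ref{t:tail}]
The right side of \eqref{Gamma} increases with $\hat h$. So the events in (i) and (ii) imply $\rank Z=n$ and $\hat h\le r-\epsilon$, where $\epsilon=r-r_c$ in (i). This is covered by \eqref{tail}.

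For (iii), let the $i$th law occur $T_i$ times. Draw an i.i.d.\ sample from the mixture with weights $T_i/T$. The vector of component counts has $\binom{T+k-1}{k-1}$ possible values, and $(T_1,\dots,T_k)$ is a most likely one. Given this value, the sample is distributed as a permutation of the original one, and our events are invariant under permutations.
\end{proof}

The proof of Theorem \ref{t:tail} rests on the fact that an off-diagonal entry of $P$ is a positive definite function of the two observations it links. This alone gives $\E\,\one^\top P\one\ge\E\tr P$. To reach the tail we tilt the distribution exponentially. We bound the damage that the tilt does to positivity by the influence of single observations, and that influence is a derivative with respect to the sample size. The result is a differential inequality that can be integrated.

\subsection{Adding and deleting observations}\label{s:alg}

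This subsection is deterministic. Fix $\eta>0$ and $\lambda\ge0$. A configuration $S$ is a finite family of points $z_t\in\R^n$, with repetitions allowed. We write $S-t$ and $S+z$ for deletion and addition of a point. Put
\[
V=\eta I+\sum_{t\in S}z_tz_t^\top,\qquad P_{st}=z_s^\top V^{-1}z_t,\qquad Q=I-P=(I+ZZ^\top/\eta)^{-1}.
\]
Thus $0\prec Q\preceq I$. Define
\[
H=\one^\top Q\one\in[0,|S|],\qquad d=\tr P,\qquad F=e^{\lambda H}.
\]
All these depend on $S$, and we show the argument when needed.

Since $d=n-\eta\tr V^{-1}$, adding a point $z$ raises $d$ by $\eta z^\top V^{-2}z/(1+z^\top V^{-1}z)\in[0,1]$. The matrix $Q(S-t)$ is the Schur complement of the entry $Q_{tt}$ in $Q(S)$. Hence
\begin{equation}\label{del}
H(S)-H(S-t)=b_t^2,\qquad b_t=\frac{(Q\one)_t}{\sqrt{Q_{tt}}}.
\end{equation}
In particular $d$, $H$ and $F$ increase when points are added. Define the influence of $t$, and the weights $\pi_{ts}$ for $s\ne t$, by
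\[
I_t(S)=F(S)-F(S-t)\in[0,F(S)],\qquad \pi_{ts}(S)=\frac{Q_{st}^2}{Q_{tt}}.
\]
From $Q^2\preceq Q$ we get
\begin{equation}\label{sub}
\sum_{s:\,s\ne t}\pi_{ts}(S)\le1\qquad\text{for every }t\in S.
\end{equation}
Below, $\sum_{s\ne t}$ runs over ordered pairs.

\begin{lemma}\label{l:pair}
Let $D_{st}=F(S-s)F(S-t)/F(S)-F(S-s-t)$. Then
\begin{equation}\label{pair}
\sum_{s\ne t}|P_{st}D_{st}|\le2\sum_tI_t(S)+2\sum_{s\ne t}\pi_{ts}(S)\,I_t(S-s).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\ne t$, and put $\rho=P_{st}/\sqrt{Q_{ss}Q_{tt}}\in(-1,1)$ and $F_0=F(S-s-t)$. Applying \eqref{del} in $S-t$ and in $S-s$ gives
\[
H(S-t)-H(S-s-t)=a_s^2,\qquad H(S-s)-H(S-s-t)=a_t^2,
\]
where
\[
a_s=\frac{b_s+\rho b_t}{\sqrt{1-\rho^2}},\qquad a_t=\frac{b_t+\rho b_s}{\sqrt{1-\rho^2}}.
\]
Expanding these expressions shows that
\begin{equation}\label{gam}
\gamma:=b_s^2-a_s^2=b_t^2-a_t^2=-\rho\,(a_sa_t+b_sb_t),
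\end{equation}
and we have $D_{st}=F_0(e^{-\lambda\gamma}-1)$.

If $\gamma\ge0$, then $|a_sa_t|\le|b_sb_t|$, so $\gamma\le2|\rho b_sb_t|$. Also $I_s(S)=F(S-s)(e^{\lambda b_s^2}-1)\ge F_0\lambda b_s^2$, and likewise for $t$. Therefore
\[
|D_{st}|\le F_0\lambda\gamma\le2|\rho|\sqrt{I_s(S)I_t(S)}.
\]

If $\gamma<0$, then $|\gamma|\le2|\rho a_sa_t|$ and $|\gamma|\le\min(a_s^2,a_t^2)$. The function $g(x)=(e^{\lambda x}-1)/x$ is nondecreasing on $x>0$, so
\[
|D_{st}|=F_0|\gamma|g(|\gamma|)\le2|\rho|F_0\sqrt{a_s^2g(a_s^2)\,a_t^2g(a_t^2)}=2|\rho|\sqrt{I_s(S-t)I_t(S-s)}.
\]

Since $|P_{st}\rho|=\sqrt{\pi_{st}\pi_{ts}}$, the inequality $2\sqrt{xy}\le x+y$ gives in both cases
\[
|P_{st}D_{st}|\le\pi_{st}\big[I_s(S)+I_s(S-t)\big]+\pi_{ts}\big[I_t(S)+I_t(S-s)\big].
\]
Sum over pairs and use \eqref{sub}.
\end{proof}

We now add points to a background configuration $S$ with matrix $V$. For $z\in\R^n$ put
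\[
y(z)=\frac1{1+z^\top V^{-1}z},\qquad u(z)=\sqrt{y(z)}\;V^{-1/2}z,
\]
so that $|u(z)|<1$. If a family $J$ of points is added, the Woodbury identity shows that the $J\times J$ block of the new matrix $Q$ is
\begin{equation}\label{block}
(I+Z_JV^{-1}Z_J^\top)^{-1}=Y^{1/2}C^{-1}Y^{1/2}.
\end{equation}
Here $Y=\operatorname{diag}(y(z_l))_{l\in J}$, and $C$ is the positive definite matrix with unit diagonal and off-diagonal entries $u(z_l)\cdot u(z_m)$.

For two added points $z,z'$, with $\rho=u(z)\cdot u(z')$, this gives
\begin{equation}\label{kernel}
P_{zz'}(S+z+z')=\sqrt{y(z)y(z')}\,\frac{\rho}{1-\rho^2}
=\sum_{k\text{ odd}}\left\langle\sqrt{y(z)}\,u(z)^{\otimes k},\sqrt{y(z')}\,u(z')^{\otimes k}\right\rangle.
\end{equation}
The absolute values of the terms add up to $|P_{zz'}|\le1$, so the series may be integrated term by term. This is the positive definiteness announced above. We also obtain
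\begin{equation}\label{kappa}
\kappa(z,z';S):=\pi_{zz'}(S+z+z')=y(z')\,\frac{\rho^2}{1-\rho^2}.
\end{equation}
For one added point $z$ and an old point $t\in S$, the Sherman--Morrison formula gives
\begin{equation}\label{cross}
P_{zt}(S+z)=\sqrt{y(z)}\,u(z)\cdot V^{-1/2}z_t.
\end{equation}

The last sum in \eqref{pair} is the difficult one. It counts observations that become influential only after another one has been deleted. The next lemma extends \eqref{sub} to groups of observations and will control it.

\begin{lemma}\label{l:count}
For $t\in S$ and $j\ge1$ let
\[
N_j(S,t)=\sum_{s_1,\dots,s_j}\ \prod_{l=1}^j\kappa(z_t,z_{s_l};\,S-t-s_1-\dots-s_j),
\]
the sum being over ordered tuples of distinct indices in $S-t$. Then $N_j(S,t)\le(j!)^2$.
\end{lemma}

\begin{proof}
Fix a tuple. Relabel $t,s_1,\dots,s_j$ as $0,1,\dots,j$, and use \eqref{block} with the remaining points as background. Write $\kappa_l$ for the $l$th factor, $y_l=y(z_l)$ and $\bar\rho=\max_{l\ge1}|C_{0l}|$. We claim that
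\begin{equation}\label{claim}
\prod_{l=1}^j\kappa_l\le j\sum_{l=1}^j\pi_{0l}(S)\prod_{m\ne l}\kappa_m.
\end{equation}
We may assume that all $\kappa_l$ are positive, so that $\bar\rho>0$.

Let $v=C^{-1}e_0$. By \eqref{block}, $\pi_{0l}(S)=y_lv_l^2/v_0$. The entry $v_0=(C^{-1})_{00}$ is at least the corresponding entry for any principal submatrix containing the index $0$. Hence $v_0\ge1/(1-\bar\rho^2)$, and \eqref{kappa} gives $\kappa_l\le y_l\bar\rho^2v_0$.

Choose $m\ge1$ with $|C_{0m}|=\bar\rho$. The $m$th row of $Cv=e_0$ reads $C_{m0}v_0=-\sum_{l\ge1}C_{ml}v_l$, so $\bar\rho v_0\le\sum_{l\ge1}|v_l|$. By the Cauchy--Schwarz inequality,
\[
\sum_{l=1}^j\frac{\pi_{0l}(S)}{\kappa_l}\ge\frac{\sum_{l\ge1}v_l^2}{\bar\rho^2v_0^2}\ge\frac1j,
\]
which is \eqref{claim}.

Summing \eqref{claim} over all tuples gives
\[
N_j(S,t)\le j^2\sum_{s:\,s\ne t}\pi_{ts}(S)\,N_{j-1}(S-s,t),
\]
with $N_0=1$. The lemma follows from \eqref{sub} by induction.
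\end{proof}

\subsection{Averaging over samples}\label{s:avg}

Let $p$ be the law of $z_1$. Until further notice, $S$ consists of a Poisson number, with mean $\tau$, of independent points with law $p$. We use two standard facts about such configurations \cite{lp}. The first is the Mecke formula: for integrable or nonnegative $G$,
\begin{equation}\label{mecke}
\E\sum_{s_1,\dots,s_j\text{ distinct}}G(z_{s_1},\dots,z_{s_j};S-s_1-\dots-s_j)
=\tau^j\,\E\int G(z_1,\dots,z_j;S)\,dp^{\otimes j}.
\end{equation}
The second is the Harris--FKG inequality: square integrable increasing functions of $S$ are nonnegatively correlated. Every quantity averaged below is bounded by a constant times an exponential of $|S|$, so integrability is not an issue.

\begin{lemma}\label{l:tilt}
For $t\in S$ let $\Theta_t=\tau\int\kappa(z_t,z;S-t)\,p(dz)$. Then
\begin{equation}\label{tilt}
\E\big[F\,(H-\tr Q)\big]\le\E\sum_tI_t\,(3+2\Theta_t),
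\end{equation}
and for every integer $j\ge1$,
\begin{equation}\label{mom}
\E\sum_tF\,\Theta_t^{\,j}\le(j!)^2\,\E\big[|S|F\big].
\end{equation}
\end{lemma}

\begin{proof}
With $S$ as background, put $m(S)=\int\sqrt{y(z)}\,u(z)\,p(dz)$. We expand the square in
\begin{equation}\label{square}
0\le\E\left[F\,\Big|\,\tau m+\sum_{t\in S}\frac{I_t}{F}\,V^{-1/2}z_t\Big|^2\right].
\end{equation}
Keeping only the term $k=1$ of \eqref{kernel}, and then using \eqref{mecke}, we find
\[
\E\big[\tau^2F|m|^2\big]\le\tau^2\,\E\iint F(S)\,P_{zz'}(S+z+z')\,p(dz)p(dz')=\E\sum_{s\ne t}P_{st}\,F(S-s-t).
\]
By \eqref{cross} and \eqref{mecke}, the cross term equals
\[
2\,\E\sum_{s\ne t}P_{st}\,I_t(S-s)=\E\sum_{s\ne t}P_{st}\big[F(S-s)+F(S-t)-2F(S-s-t)\big].
\]
The last term is $\E\sum_{s,t}P_{st}I_sI_t/F$. Its diagonal part is at most $\E\sum_tI_t$. Off the diagonal we use
\[
\frac{I_sI_t}{F}=F-F(S-s)-F(S-t)+\frac{F(S-s)F(S-t)}{F}.
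\]
Adding the three terms, we obtain
\[
0\le\E\sum_{s\ne t}P_{st}\,(F+D_{st})+\E\sum_tI_t.
\]
Now $H-\tr Q=-\sum_{s\ne t}P_{st}$. Apply Lemma \ref{l:pair}. By \eqref{mecke} in the index $s$, the last sum in \eqref{pair} has expectation $\E\sum_tI_t\Theta_t$. This proves \eqref{tilt}.

For \eqref{mom}, write $\Theta_t^{\,j}$ as a $j$-fold integral and apply \eqref{mecke}. The left side becomes
\[
\E\sum_t\ \sum_{s_1,\dots,s_j}F(S-s_1-\dots-s_j)\prod_{l=1}^j\kappa(z_t,z_{s_l};S-t-s_1-\dots-s_j).
\]
Since $F$ is increasing, this is at most $\E\sum_tF(S)N_j(S,t)$, and Lemma \ref{l:count} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tail}]
First let $\eta>0$. Put $M(\lambda,\tau)=\E F$. Differentiating the Poisson weights and using \eqref{mecke}, we have
\begin{equation}\label{russo}
\tau\,\partial_\tau M=\E\big[(|S|-\tau)F\big]=\E\sum_tI_t.
\end{equation}
Choose
\[
j=\lceil2\log(200/\epsilon)\rceil,\qquad L=ej^2,\qquad\zeta=2L^{1-j}(j!)^2.
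\]
Then $\zeta\le2ej^2e^{-j}\le12e^{-j/2}\le\epsilon/16$. We have $\Theta_t\le L+L^{1-j}\Theta_t^{\,j}$ and $I_t\le F$, so Lemma \ref{l:tilt} and \eqref{russo} give
\begin{equation}\label{step}
\partial_\lambda M=\E[FH]\le\E[F\tr Q]+(3+2L)\,\tau\partial_\tau M+\zeta\,\E\big[|S|F\big].
\end{equation}

Let $\bar d$ be the mean of $d(S)$ at $\tau=T$. Both $F$ and $d$ are increasing, so the Harris--FKG inequality gives $\E[Fd]\ge\bar dM$ for $\tau\ge T$. Moreover $\tr Q=|S|-d$ and $\E[|S|F]=\tau M+\tau\partial_\tau M$. With $\psi=\log M$ and $K=4+2L+\zeta$, inequality \eqref{step} becomes
\begin{equation}\label{pde}
\partial_\lambda\psi-K\tau\,\partial_\tau\psi\le(1+\zeta)\tau-\bar d\qquad(\lambda\ge0,\ \tau\ge T).
\end{equation}
Integrate \eqref{pde} along the path $s\mapsto(s,Te^{K(\lambda-s)})$, $0\le s\le\lambda$. Since $\psi(0,\cdot)=0$,
\[
\psi(\lambda,T)\le\lambda\big[(1+\zeta)e^{K\lambda}T-\bar d\,\big].
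\]
Take $\lambda=\epsilon/(16K)$, so that $(1+\zeta)e^{K\lambda}\le e^{\epsilon/8}\le1+\epsilon/4$. Markov's inequality gives, at $\tau=T$,
\begin{equation}\label{poi}
\Pr\big(H(S)\ge T-\bar d+\epsilon T/2\big)\le e^{-T\epsilon^2/(64K)}.
\end{equation}

It remains to return to a sample of fixed size. Let $S_k$ be the first $k$ terms of an i.i.d.\ sequence with law $p$, and let $\Pi$ be an independent Poisson variable with mean $T$. Because $H$ is increasing and $\Pr(\Pi\ge T)\ge1/2$, inequality \eqref{poi} holds for $S_T$ with an extra factor $2$.

We may assume $T\epsilon^2\ge4$, since otherwise $B_T(\epsilon)\ge1$. The increments of $d$ lie in $[0,1]$, so
\[
\E\,d(S_T)\le\bar d+\E(T-\Pi)_+\le\bar d+\sqrt T/2\le\bar d+\epsilon T/4.
\]
Replacing one point changes $d$ by at most one. McDiarmid's inequality \cite{mcd} therefore gives
\[
\Pr\big(d(S_T)\ge\bar d+\epsilon T/2\big)\le e^{-T\epsilon^2/8}.
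\]
The event in \eqref{tail} is $\{H(S_T)\ge T-d(S_T)+\epsilon T\}$. Its probability is thus at most
\[
2e^{-T\epsilon^2/(64K)}+e^{-T\epsilon^2/8}.
\]
Since $K$ is at most an absolute constant times $\log^2(e/\epsilon)$, this proves \eqref{tail} for $\eta>0$.

As $\eta\downarrow0$, the matrix $P$ converges to the projection for every sample. By Fatou's lemma, the probability in \eqref{tail} for $\eta=0$ is at most $B_T(\epsilon')$ for every $\epsilon'<\epsilon$. Let $\epsilon'\uparrow\epsilon$.
\end{proof}

\subsection{Symmetric returns}\label{s:sym}

The bound of Theorem \ref{t:main} is attained far beyond the Gaussian case. Part (i) below is the classical random sign argument of \cite{ee}. Part (ii) extends Jonsson's theorem \cite{jonsson} to all dimensions.

\begin{proposition}\label{p:sym}
\begin{enumerate}
\item[(i)] Suppose that $\rank Z=n$ almost surely, and that the joint law of $(z_1,\dots,z_T)$ is unchanged when the sign of any one $z_t$ is reversed. Then $\Pr(|\hat h-r|\ge\epsilon)\le2e^{-c'T\epsilon^2}$ for $0<\epsilon\le1$, with an absolute constant $c'>0$. In particular, the phase boundary is exactly $r_c$.
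\item[(ii)] Let the $z_t$ be i.i.d.\ with a law $p$ that gives no mass to hyperplanes through the origin, and let $T\ge n+2$. Then $\E\hat h\ge r$, with equality if and only if $p$ is symmetric about the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Multiplying the rows of $Z$ by independent random signs $\xi_t$ turns $\one^\top P\one$ into $\xi^\top P\xi$ without changing its law. Given $Z$, this form has mean $n$. Also $\|P\|\le1$ and $\tr P^2=n\le T$. The claim is the Hanson--Wright inequality \cite{rv}.

(ii) The background $z_3,\dots,z_T$ spans $\R^n$ almost surely, so \eqref{kernel} holds with $\eta=0$. It gives the identity
\begin{equation}
\E\hat h-r=(T-1)\,\E P_{12}=(T-1)\sum_{k\text{ odd}}\E\,\Big\|\int\sqrt{y(z)}\,u(z)^{\otimes k}\,p(dz)\Big\|^2.
\end{equation}
The function $y$ is even and $u$ is odd, so the right side vanishes for symmetric $p$. Conversely, suppose that it vanishes. Then for almost every background, the image of the measure $\sqrt y\,p$ under $u$ has no nonzero odd moments. This image is supported in the unit ball, so it is symmetric. As $u$ is injective and $y>0$, the law $p$ is symmetric too.
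\end{proof}

Part (i) needs no moments, stationarity or independence over time. It covers, for example, nondegenerate GARCH models with symmetric innovations in which the volatility does not respond to the signs of past observations.

\subsection{Skewed returns}\label{s:skew}

Asymmetry can move the boundary by a finite amount, even when all expected returns vanish. Consider
\begin{equation}\label{model}
z_t=(f_t,\ \sigma_tg_t)\in\R\times\R^{n-1}.
\end{equation}
The pairs $(f_t,\sigma_t)$ are i.i.d.\ copies of a fixed pair $(f,\sigma)$ with $\sigma>0$, $\E f=0$ and $0<\E f^2<\infty$. The $g_t$ are standard Gaussian vectors, independent of each other and of these pairs. Thus $f$ is the return of a factor and $\sigma$ is the idiosyncratic volatility. An invertible linear map of the $z_t$ leaves $P$ unchanged, so correlated versions are included. The treatment of the diagonal of $P$ below follows the analysis of elliptical data in \cite{ek}.

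\begin{proposition}\label{p:skew}
Let $T\to\infty$ with $n/T\to r\in(0,1)$. Put $\omega=1/(1+\chi\sigma^2)$, where $\chi>0$ is the solution of $\E\omega=1-r$. Then $\rank Z=n$ with probability tending to one, and in probability
\begin{equation}\label{hr}
\hat h\longrightarrow h(r)=r+\frac{(\E[\omega f])^2}{\E[\omega f^2]}.
\end{equation}
The function $h$ is continuous and increases strictly from $0$ to $1$. The phase boundary is the solution $r_*$ of $h(r_*)=r_c$.
\end{proposition}

\begin{proof}
Let $Q'$ be the projection onto the orthogonal complement of the last $n-1$ columns of $Z$. Let $\mathbf f=(f_1,\dots,f_T)$. Then
\[
T(1-\hat h)=\min_{\beta\in\R}\,(\one-\beta\mathbf f)^\top Q'(\one-\beta\mathbf f).
\]
It suffices to show that $T^{-1}\sum_{s,t}a_sQ'_{st}a'_t\to\E[\omega aa']$ for $a,a'\in\{1,f\}$. This also gives the rank, because $\E[\omega f^2]>0$. Since $\|Q'\|\le1$, truncation allows us to assume that $f$ is bounded.

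Reversing the signs of the $g_t$ at random shows that the off-diagonal part of the sum has mean zero and variance $O(\tr Q'^2)=O(T)$. It is therefore negligible.

For the diagonal, put $W=\sum_s\sigma_s^2g_sg_s^\top$ and $W_t=W-\sigma_t^2g_tg_t^\top$. Then
\[
Q'_{tt}=\frac1{1+\sigma_t^2\,g_t^\top W_t^{-1}g_t}.
\]
Choose $\sigma_0>0$ with $\Pr(\sigma\ge\sigma_0)>r$, and keep in $W_t$ only the terms with $\sigma_s\ge\sigma_0$. The standard bound on the smallest singular value of a Gaussian matrix \cite{ds} gives $\max_t\|W_t^{-1}\|=O(1/T)$ with probability tending to one. The Hanson--Wright inequality and a union bound then give
\[
\max_t\big|g_t^\top W_t^{-1}g_t-\tr W_t^{-1}\big|\to0
\]
in probability. Also $|\tr W_t^{-1}-\tr W^{-1}|\le\|W_t^{-1}\|$. Thus $Q'_{tt}=1/(1+\sigma_t^2(\tr W^{-1}+o(1)))$, uniformly in $t$.

The map $\chi\mapsto\E[1/(1+\chi\sigma^2)]$ is strictly decreasing, and $\sum_tQ'_{tt}=T-n+1$. By the law of large numbers, $\tr W^{-1}\to\chi$. Hence $\max_t|Q'_{tt}-1/(1+\chi\sigma_t^2)|\to0$, and the law of large numbers gives the required limits.

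Finally, $1-h(r)=\min_\beta\E[\omega(1-\beta f)^2]$. The weight $\omega$ decreases strictly and continuously from $1$ to $0$ as $r$ runs through $(0,1)$, and $1-\beta f$ has mean one. This gives the stated properties of $h$, and Lemma \ref{l:feas} identifies the boundary.
\end{proof}

Suppose that the factor tends to fall when volatility is high, in the sense that $\E[f\mid\sigma]$ is a nonconstant decreasing function of $\sigma$. Then $\E[\omega f]>0$, and so $r_*<r_c$.

The loss can be almost total. Let $(f,\sigma)=(\delta,1)$ with probability $1-\delta$, and $(f,\sigma)=(\delta-1,s)$ with probability $\delta$. For $r>\delta$ we have $\chi\ge(r-\delta)/(1-r)$. Choosing $\beta=1/\delta$ gives
\[
1-h(r)\le\frac1{\delta(1+\chi s^2)}\longrightarrow0\qquad(s\to\infty).
\]
So for every $\phi$ there are centred markets, with all moments finite, whose boundary is arbitrarily close to zero. The optimizer uses the idiosyncratic returns to cancel the few turbulent days in the sample, and the calm days then look like an arbitrage.

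\subsection{A note on other estimators}\label{s:other}

One might hope to escape the instability by fitting a richer family of distributions. Call an estimator \emph{moment-bounded} if it assigns to the sample a law on $\R^N$ whose mean is the sample mean and whose covariance is at most the sample covariance, in the positive semidefinite order. VaR or ES is then computed under this law. The Gaussian fit is moment-bounded. So are the historical estimator, Gaussian mixtures fitted by the unconstrained EM algorithm, and all fits that match the first two moments. Feasibility is defined as before.

\begin{theorem}\label{t:models}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(i)] Let the $x_t$ be i.i.d.\ with an arbitrary law, and let $\alpha<r\le1$. For every moment-bounded estimator, the minimization of $\mathrm{VaR}_\alpha$ or $\mathrm{ES}_\alpha$ is feasible with probability at most $B_T(r-\alpha)$.
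\item[(ii)] There is a moment-bounded estimator for which the minimization of $\mathrm{ES}_\alpha$ is feasible whenever $\rank Z=n$ and $\hat h<\alpha$. For the symmetric returns of Proposition \ref{p:sym}(i), its phase boundary is exactly $r=\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a return $X$, $\mathrm{ES}_\alpha(X)$ is the supremum of $-\E[XD]$ over $0\le D\le1/(1-\alpha)$ with $\E D=1$. Such a $D$ has variance at most $\alpha/(1-\alpha)$. The Cauchy--Schwarz inequality gives the familiar bound, under the fitted law,
\[
\mathrm{VaR}_\alpha(w)\le\mathrm{ES}_\alpha(w)\le\sqrt{\frac\alpha{1-\alpha}}\;\hat\sigma(w)-\hat\mu(w).
\]
The right side is \eqref{risk} with $r_c=\alpha$. If $\hat h>\alpha$, it is negative on some zero-cost portfolio, and both risks are unbounded below. If $\rank Z<n$, some nonzero zero-cost portfolio has return zero almost surely under the fitted law, so the minimizers cannot form a nonempty bounded set. Feasibility therefore implies $\rank Z=n$ and $\hat h\le\alpha$, and Theorem \ref{t:tail} applies.

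(ii) Use the Gaussian fit unless $\rank Z=n$ and $0<\hat h<\alpha$. For full rank and $\hat h=0$ this is feasible by Lemma \ref{l:feas}. In the remaining case put $\hat m=Z^\top\one/T$ and $\hat M=Z^\top Z/T$, so that $\hat h=\hat m^\top\hat M^{-1}\hat m$.

Give $z$ the value $0$ with probability $1-\hat h$. Otherwise let it be normal, with mean $\hat m/\hat h$ and covariance $\hat M/\hat h-\hat m\hat m^\top/\hat h^2\succeq0$. This law has the first two sample moments. Mix it with the Gaussian fit of $z$, which is nondegenerate, using a weight so small that the atom at $0$ keeps mass above $1-\alpha$. Complete the law of $x$ by the sample regression of $x_N$ on $z$, with an independent normal residual.

Under this law, every nonzero zero-cost portfolio has return zero with probability above $1-\alpha$, and a negative return with positive probability. Its ES is therefore positive. Since ES is convex and positively homogeneous, the first paragraph of the proof of Lemma \ref{l:feas} shows that the problem is feasible. The last assertion follows from (i) of Proposition \ref{p:sym} and the necessary condition just proved.
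\end{proof}

The estimator in (ii) is not a recommendation. It gains stability by postulating that, with substantial probability, all assets have exactly the same return.

\section{Summary}\label{s:sum}

The curve $r_c=\phi^2/(1+\phi^2)$ was derived in \cite{vhk} for Gaussian data. We have shown that it bounds the feasible phase of the Gaussian fit for every law of i.i.d.\ returns, and for independent returns with a sublinear number of regimes. Sign-symmetric returns of full rank attain it, while skewed returns can fall arbitrarily far below it. A sample with $(N-1)/T$ appreciably above $r_c$ can therefore be declared too short without any knowledge of the return distribution. Changing the fitted family cannot move the boundary past the confidence level $\alpha$, unless the fit alters the sample mean or exceeds the sample covariance.

Theorem \ref{t:tail} is not specific to finance. Take $z_t$ to be a feature vector multiplied by its label $\pm1$. Then $T-\one^\top P\one$ is the least squares (or ridge) training objective, and $T-\tr P$ is its mean under random labels. So, up to the stated error, least squares fits the true labels of any i.i.d.\ data at least as well as random ones.

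Two questions remain open here. We do not know whether the logarithm in $B_T$ can be removed; it enters only through the quantities $\Theta_t$ of Lemma \ref{l:tilt}. And our bound on the critical divergence concerns the in-sample ratio $\Gamma$. We have not proved a distribution-free bound on the out-of-sample estimation error studied in \cite{vhk}.

\end{document}
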